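# Local Epochs in Distributed Convex Learning: Min-Max Rates and Matching Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the min-max error of smooth convex learning with intermittent communication when samples can be reused. There are $M$ machines and $R$ rounds. In each round a machine works with $K$ samples and may differentiate each of them $E$ times. We prove a lower bound for all randomized algorithms and all $M,K,E,R$. For $E\ge2$, under mild conditions on $R$, we match it up to a constant when $E$ is bounded and up to a squared logarithm in general. The rate has four regimes in the noise level. Reuse lowers the price of infrequent communication by a factor of up to $E^2K$, yet at low noise no number of machines improves on a single one. Woodworth, Bullins, Shamir and Srebro asked what repeated access to samples can achieve, and our result answers this for every per-sample budget $E\ge 2$.

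## 1 Introduction

Our subject is the learning problem
$$
\min_{x\in\mathbb R^d}F(x)=\mathbb E_{\xi}\,f(x;\xi),\tag{1}
$$
where each loss $f(\cdot;\xi)$ is convex and $H$-smooth, the gradient variance is at most $\sigma^2$, and $F$ has a minimizer of norm at most $B$. It is to be solved by $M$ machines that communicate only $R$ times.

**The generic bottleneck.** Suppose that a machine receives $K$ unbiased gradient estimates per round, about which only the variance is known. Woodworth et al. [1] showed that the min-max error is then, up to logarithms,
$$
\frac{HB^2}{K^2R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},HB^2\Big\}+\min\Big\{\frac{\sigma B}{\sqrt{KR}},\frac{HB^2}{R^2}\Big\}.\tag{2}
$$
It is attained either by minibatching or by using one machine.

**Sample losses and local epochs.** The hard oracle behind (2) is not the gradient of a random smooth convex loss. Nor does it let an algorithm return to a sample, as methods with several local epochs do. Sections 5.2 and 5.3 of [1] ask how these two features change the complexity.

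**Methods that reuse samples.** Lee et al. [2] analyze distributed and accelerated versions of SVRG [3] for finite sums, with a lower bound for a restricted class of methods. Shifted local directions appear in [4, 5], proximal steps on minibatches in [6], and a combination of several variance reduction devices in [7].

The closest work is by Novoselov et al. [8]. They assume interpolation, meaning that all losses share a minimizer, and impose no variance bound. With reuse and $T$ gradients per machine per round, they obtain the rate $HB^2/(TR^2)+HB^2/(MTR)$ up to logarithms. To our knowledge, no matching bounds were known for convex losses in the bounded-variance setting of (2).

### 1.1 Our Contributions

- **The min-max rate.** Theorem 2.1 gives the dependence of the optimal error on $H,B,\sigma,M,K,E,R$.
- **Lower bounds with convex losses.** We build smooth convex losses whose noise is concentrated on the part of the problem that the algorithm is about to discover, and which withstand $E$ adaptive queries each. No span assumption is made and no logarithm of $M$ is lost.
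- **Matching methods.** One accelerated loop, run with two choices of direction and optional smoothing of each sample, covers all four regimes.
- **Consequences for one-pass methods.** At low noise, (2) remains the min-max rate for smooth convex losses with $E=1$. Reuse beats it there by a polynomial factor with the same number of gradients.

**Notation.** Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. The symbols $\lesssim,\gtrsim$ hide universal constants. Standard facts (F1)–(F4) are listed in Appendix C.

## 2 Setting and Main Result

**Assumption 2.1 (Losses).** Every $f(\cdot;\xi)$ is convex and $H$-smooth. The function $F$ is finite and has a minimizer $x^*$ with $\|x^*\|\le B$. For every $x$,
$$\mathbb E\nabla f(x;\xi)=\nabla F(x),\qquad \mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma^2.$$

**Definition 2.1 (Algorithms).** All machines have access to a pool of $MKR$ i.i.d. samples. A query names a sample $\xi$ and a point $x\in\mathbb R^d$, and returns $f(x;\xi)$ and $\nabla f(x;\xi)$. In each of $R$ rounds, each machine queries at most $K$ distinct samples, at most $E$ times each. A query may depend on a shared random seed, on all replies from earlier rounds, and on that machine's own replies in the current round. The output $\hat x$ may depend on the seed and on all replies.

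Samples may thus be fresh, kept from earlier rounds, or shared between machines. Let $\mathfrak M$ be the min-max value of $\mathbb EF(\hat x)-F(x^*)$, with the supremum taken over the dimension. Put
$$
\begin{aligned}
\varepsilon(E)={}&\frac{HB^2}{E^2K^2R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},\,HB^2\Big\}\\
&+\min\Big\{\frac{\sigma B}{\sqrt{KR}},\,\frac{HB^2}{E^2KR^2}\Big\}+\min\Big\{\frac{\sigma B}{\sqrt K\,R},\,\frac{HB^2}{KR^2}\Big\}.
\end{aligned}\tag{3}
$$

**Theorem 2.1.**

(a) For all $H,B,\sigma>0$ and all positive integers $M,K,E,R$, we have $\mathfrak M\gtrsim\varepsilon(E)$.

(b) Let $E\ge2$, $R\ge8\lceil\log_2\log_2(2K)\rceil+16$ and $KR\ge8\log_2E$. Then
$$\mathfrak M\lesssim\varepsilon(\bar E),\qquad \bar E=\max\Big\{1,\frac{E}{20\ln(EKR)}\Big\}.$$

The two bounds differ by a factor of at most $O(\min\{E,\ln(EKR)\}^2)$. The first two terms of (3) are the deterministic and statistical limits. The last two are the price of communicating rarely, summarized in Table 1.

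**Table 1.** Order of the last two terms of (3), with $\bar\sigma=HB/(\sqrt K R)$.

| Noise level | Price | Attained by |
|---|---|---|
| $\sigma\ge\bar\sigma$ | $HB^2/(KR^2)$ | shifted local steps |
| $\bar\sigma/E^2\le\sigma\le\bar\sigma$ | $\sigma B/(\sqrt KR)$ | the same, with smoothing limited by its bias |
| $\bar\sigma/(E^2\sqrt R)\le\sigma\le\bar\sigma/E^2$ | $HB^2/(E^2KR^2)$ | the same, with smoothing limited by $E$ |
| $\sigma\le\bar\sigma/(E^2\sqrt R)$ | $\sigma B/\sqrt{KR}$ | one machine |

## 3 Hard Instances

Each loss is a smoothed maximum of pieces arranged in $N=R+1$ layers. Layer $j+1$ becomes visible only after the algorithm has moved along a hidden direction $u_j$. In one round, a machine learns only a small fraction of the coordinates of $u_j$, and a norm penalty cancels the gain from moving along those coordinates. Progress therefore has to wait for communication.

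Several ingredients are classical. Maxima of hidden linear pieces and their smoothing come from [9, 10], and dead zones against randomized algorithms from [11]. Our penalty plays a role similar to the wall function of [12].

### 3.1 Hidden blocks

Fix integers $n,k,W$. Split the $d=NknW$ coordinates into slots of size $W$, indexed by $(j,a,i)\in[N]\times[k]\times[n]$. Independently for each slot, let the *hidden vector* $e_{j,a,i}$ be a uniformly random standard basis vector of that slot. The hidden vectors are drawn once and define the instance. Those with first index $j$ form *block* $j$, and $P_j$ denotes the projection onto their span.

A sample $\xi$ consists of independent uniform permutations $\pi_{j,a}$ of $[n]$. Define
$$
u_j=\frac1{\sqrt{kn}}\sum_{a,i}e_{j,a,i},\qquad v_{j,l}=\sqrt{\frac nk}\sum_a e_{j,a,\pi_{j,a}(l)}\quad(l\in[n]).
$$
The $u_j$ are orthonormal, the $v_{j,l}$ are pairwise orthogonal, and
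$$
\|v_{j,l}\|^2=n,\quad \langle v_{j,l},u_j\rangle=1,\quad \mathbb Ev_{j,l}=u_j,\quad \operatorname{Var}\langle v_{j,l},x\rangle\le\|P_jx\|^2/k.\tag{4}
$$

Let $h(t)=0$ for $t\le0$, $h(t)=t^2/2$ on $[0,1]$, and $h(t)=t-\frac12$ for $t\ge1$. With $\eta=1/(4\sqrt{kn})$, define the penalty $\omega_j$ by
$$
y_j(x)=\big((\langle e_{j,a,i},x\rangle-\eta)_+\big)_{a,i},\qquad \omega_j(x)=\tfrac12h(\|y_j(x)\|).
$$
The number $\|y_j(x)\|$ is the distance from $x$ to a convex set. By (F3), $\omega_j$ is a convex, $\frac12$-smooth, $\frac12$-Lipschitz function of $P_jx$. Also,
$$
\tfrac12\|y_j(x)\|-\tfrac14\le\omega_j(x)\le\tfrac12\|P_jx\|.\tag{5}
$$

Call a hidden vector $e$ *quiet* at $x$ if $|\langle e,x\rangle|\le\eta$. If all of block $j$ is quiet at $x$, then
$$
|\langle u_j,x\rangle|\le\tfrac14,\qquad|\langle v_{j,l},x\rangle|\le\tfrac14,\qquad\omega_j(x)=0.\tag{6}
$$

### 3.2 From pieces to losses

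Let $\mathcal S=\{\alpha\ge0:\sum_i\alpha_i\le1\}$. Given pieces $\ell=(\ell_i)$, an invertible matrix $A$ and numbers $G,b\ge1$, put
$$
\varphi(x)=\max_{\alpha\in\mathcal S}\Big\{\langle\alpha,\ell(x)\rangle-\tfrac12\|A\alpha\|^2\Big\},\qquad \psi(x)=2G^2h(\|x\|/G)-2Gb,
$$
$$
f=\varphi+G^2h\big((\psi-\varphi)/G^2\big).\tag{7}
$$
The only purpose of $\psi$ is to make distant queries uninformative.

**Lemma 3.1.** Suppose that every $\ell_i$ is convex, $\frac12$-smooth, $G$-Lipschitz, and negative at a common point $x^*$ of norm $b$. Suppose that $A^{-\top}\ell$ is $\Gamma$-Lipschitz. Then $f$ is convex, $2G$-Lipschitz and $(\Gamma^2+11)$-smooth, and $f\ge\varphi\ge0=f(x^*)$. For $\|x\|\ge\rho:=2G+3b$, we have $f(x)=\psi(x)-G^2/2\ge b$.

### 3.3 Three instances

**Instance I.** Take $n=32KE$, $A=I$, $G=2\sqrt n$ and $b=8EN^{3/2}$. Let
$$
w_{j,1}=\frac1E\sum_{l=1}^Ev_{j,l},\qquad w_{j,p}=v_{j,E+p-1}\quad(2\le p\le E).
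$$
The pieces, indexed by $(j,p)\in[N]\times[E]$, are
$$
\ell_{j,p}(x)=c_{j,p}-\langle w_{j,p},x\rangle+\omega_j(x),\qquad c_{j,p}=2E(2N-j+1)-2p.
$$
The offsets $c_{j,p}$ decrease by $2$ in lexicographic order. Pieces with $p\ge2$ are almost never active at a point chosen independently of the sample, so they barely affect the variance. They absorb repeated queries, each of which uncovers at most one more piece.

**Instance II.** Take $n=4K$, $(A\alpha)_j=\sum_{l\ge j}\alpha_l$, $G=3\sqrt{KN}$ and $b=8N^{3/2}$. Write $v_j=v_{j,1}$. For $j\in[N]$, let
$$
\ell_j(x)=3N-j+\sum_{l<j}\langle u_l-v_l,x\rangle-\langle v_j,x\rangle+\omega_j(x).
$$
Here each layer inherits the noise of all earlier layers. This increases the variance by a factor of order $N$. In return, overfitting a sample never uncovers a new layer.

**Instance III.** This is Instance II for $K=E=1$, with $n=1$. Then $v_j=u_j$, so the loss is deterministic.

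**Lemma 3.2.** For sufficiently large $k$, the losses (7) of each instance are convex and $H_0$-smooth, have a common minimizer of norm $b$, and have gradient variance at most $\sigma_0^2$, where:

| Instance | $H_0$ | $\sigma_0$ |
|---|---|---|
| I | $139KE$ | $6\sqrt K$ |
| II | $27K$ | $6\sqrt{KN}$ |
| III | $27$ | $0$ |

Moreover, $F(x)-\min F\ge b/(8\sqrt N)$ whenever $\|x\|\ge\rho$ or block $N$ is quiet at $x$.

**Lemma 3.3.** For sufficiently large $k$ and $W$, the following holds for each instance and every algorithm, with $K=E=1$ in the case of Instance III. With probability at least $\frac12$, either $\|\hat x\|\ge\rho$ or block $N$ is quiet at $\hat x$.

The proofs of Lemmas 3.1–3.3 are in Appendix A.

**Proof of Theorem 2.1(a).** Replace $f(x;\xi)$ by $(sB/b)f(bx/B;\xi)$, where
$$s=\min\{\sigma/\sigma_0,\ HB/(bH_0)\}$$
and $\sigma/0=\infty$. The rescaled losses satisfy Assumption 2.1. By Lemmas 3.2 and 3.3, the expected error averaged over the hidden vectors is at least $sB/(16\sqrt N)$. The same bound therefore holds for some fixed choice of them.

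Since $N\le2R$, Instances I and II give the third and fourth terms of (3). On a deterministic loss, an algorithm can be simulated with $EKR$ rounds of one query per machine. Instance III with $N=EKR+1$ therefore gives the first term.

For the second term, take $d=1$ and
$$
f(x;\xi)=\tfrac\lambda2x^2-\xi x,\qquad \xi\sim\mathcal N(\pm\lambda B,\sigma^2),\qquad \lambda=\min\Big\{H,\frac{\sigma}{2B\sqrt{MKR}}\Big\}.
$$
The two laws of the pool have Kullback–Leibler divergence at most $\frac12$, hence total variation distance at most $\frac12$. Under one of them, $\hat xx^*\le0$ with probability at least $\frac14$. The expected error is then at least $\lambda B^2/8$.

The largest of the four bounds is at least their average. ∎

## 4 Matching Methods

### 4.1 One accelerated stage

Let $X=\{x:\|x\|\le B\}$. Sections 4.1 and 4.2 concern a general problem, so that we can later apply them to smoothed losses. The losses are convex and $L$-smooth, with mean $F$ and gradient variance at most $\sigma^2$. The point $u$ minimizes $F$ over $X$, and $\Delta(x)=F(x)-F(u)$ satisfies $\Delta(0)\le LB^2$.

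The following stage combines the coupling of [13, 14] with the two proximal terms of gradient sliding [15].

> **Stage$(y,z,\tau,\beta,m)$.** Set $z_1=z$ and write $x_t=(1-\tau)y+\tau z_t$. For $t=1,\dots,m$, obtain a direction $g_t$ at $x_t$ and set
> $$z_{t+1}=\arg\min_{z'\in X}\Big\{\langle g_t,z'\rangle+\frac\beta2\|z'-z\|^2+\frac{\beta m}2\|z'-z_t\|^2\Big\}.$$
> Return $z^+=z_{m+1}$ and $y^+=\sum_{t=1}^m\lambda_tx_{t+1}$, where $\lambda_t\propto(1+1/m)^t$ and $\sum_t\lambda_t=1$.

**Assumption 4.1 (Directions).** We have $g_t=\nabla F(x_t)+\zeta+r_t+o_t$, where
$$
\mathbb E[\zeta\mid y,z]=0,\quad \mathbb E\|\zeta\|^2\le\nu^2,\quad \mathbb E[r_t\mid z_t]=0,\quad \mathbb E\|o_t\|\le\delta.
$$
In addition, $\mathbb E\|r_t\|^2\le\mathbb E\|\nabla f(x_t;\xi)-\nabla f(y;\xi)\|^2$ for an independent sample $\xi$.

**Lemma 4.1.** Let $y,z\in X$ and let Assumption 4.1 hold.

(a) If $0<\tau\le\frac12$ and $\beta m\ge4L\tau$, then, for a number $\chi\in(1,2]$ depending only on $m$,
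$$
\frac{\mathbb E\Delta(y^+)}\tau\le\frac{1-\tau}\tau\mathbb E\Delta(y)+\frac{\chi\beta}2\mathbb E\big[\|z-u\|^2-\|z^+-u\|^2\big]+\frac{\nu^2}{2\beta}+2B\delta.
$$

(b) If $\tau=1$, $z=0$ and $\beta m\ge16L$, then
$$
\mathbb E\Delta(y^+)\le3\beta B^2+\frac{\nu^2}\beta+4B\delta+\frac{8L}{\beta m}\mathbb E\Delta(y).
$$

### 4.2 Two choices of direction

We allow each sample gradient to be computed with an error of expected norm at most $\delta/3$. These errors make up $o_t$.

**Parallel direction.** In one round, the machines average $MK$ fresh gradients at $y$ to form $\hat g$. In the next round, one machine runs the stage with $m=K$, fresh samples $\xi_t$, and
$$
g_t=\nabla f(x_t;\xi_t)-\nabla f(y;\xi_t)+\hat g.
$$
This is the shifted variance-reduced direction of [2, 3, 5], with a sampled shift. It uses two gradients per sample. Assumption 4.1 holds with $\zeta$ the sampling error of $\hat g$ and $\nu=\sigma/\sqrt{MK}$.

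**Serial direction.** One machine uses $m=1$ and $g_1=\nabla f(x_1;\xi)$ for a fresh sample. Assumption 4.1 holds with $r_1=0$ and $\nu=\sigma$.

**Proposition 4.1.** Let $S\ge1$ and $J=\lceil\log_2\log_2(2K)\rceil$. There is a schedule of parallel stages that uses $2(J+S)$ rounds and returns $y\in X$ with
$$
\mathbb E\Delta(y)\lesssim\frac{LB^2}{KS^2}+\frac{\sigma B}{\sqrt{MKS}}+B\delta.
$$
There is a schedule of serial stages that uses $S$ samples and returns $y\in X$ with
$$
\mathbb E\Delta(y)\lesssim\frac{LB^2}{S^2}+\frac{\sigma B}{\sqrt S}+B\delta.
$$

### 4.3 Spending the epochs on smoothing

We return to Assumption 2.1 and write $F^*=F(x^*)$. Following [11], we replace each loss by its Moreau envelope:
$$
f_\gamma(x;\xi)=\min_p\Big\{f(p;\xi)+\frac{\|p-x\|^2}{2\gamma}\Big\},\qquad \Phi_\gamma=\mathbb Ef_\gamma(\cdot;\xi).
$$
Envelopes of minibatches are used in a related way in [8]. Let $p_\xi(x)$ be the minimizer above. Let $F_\gamma$ and $p(x)$ be the envelope and proximal point of $F$ itself.

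**Lemma 4.2.** For every $x$,
$$
F_\gamma(x)-\frac{\gamma\sigma^2}2\le\Phi_\gamma(x)\le F_\gamma(x),\qquad \mathbb E\|p_\xi(x)-p(x)\|^2\le\gamma^2\sigma^2.
$$
In particular, $\nabla f_\gamma(x;\xi)$ has variance at most $\sigma^2$.

A good point for $F_\gamma$ need not be good for $F$. A few proximal steps with decreasing parameter repair this.

**Lemma 4.3.** Let $\gamma_i=2^{-i}\gamma$, and let $P\ge0$ be the least integer with $\gamma_PH\le\frac12$. For $0\le i<P$, let $q_i$ be the proximal point at $y_i$ of a fresh loss with parameter $\gamma_i$. Choose $y_{i+1}$ with $\|y_{i+1}-q_i\|\le\frac12\|y_i-q_i\|$. Then
$$
\mathbb EF(y_P)-F^*\le2\big(\mathbb EF_\gamma(y_0)-F^*\big)+18\gamma\sigma^2.
$$

The proofs of these statements are in Appendix B.

**Proof of Theorem 2.1(b).** We use Proposition 4.1 with $S=\lfloor R/4\rfloor-J\ge R/8$ in the parallel case and $S=K\lfloor R/2\rfloor$ in the serial case. Each takes at most half of the rounds. We claim that the following errors are attainable up to constants:
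$$
\frac{HB^2}{KR^2}+\frac{\sigma B}{\sqrt{MKR}},\tag{8}
$$
$$
\frac{HB^2}{\bar E^2KR^2}+\frac{\sigma B}{\sqrt KR}+\frac{\sigma B}{\sqrt{MKR}},\tag{9}
$$
$$
\frac{HB^2}{\bar E^2K^2R^2}+\frac{\sigma B}{\sqrt{KR}}.\tag{10}
$$
The original losses, with $L=H$ and $\delta=0$, give (8). They also give (9) and (10) when $\bar E=1$.

Now let $\bar E>1$, and take any $\gamma\le\min\{\bar E^2/H,\ B/\sigma\}$.

*Cost of a smoothed gradient.* The proximal problem has condition number $\kappa=1+\gamma H\le2\bar E^2$, and $\kappa+1\le E^4$. Put $\epsilon=(KR)^{-2}$. By (F4), we can compute $p_\xi(x)$ to within $\epsilon\|x-p_\xi(x)\|$ using
$$\lceil4\sqrt2\,\bar E\ln(EKR)\rceil\le E/2$$
queries. Two smoothed gradients per sample are therefore affordable.

*Accuracy.* Each smoothed gradient has error at most $\epsilon\|\nabla f_\gamma(x;\xi)\|$. For $x\in X$, Lemma 4.2 and $\nabla F_\gamma(x^*)=0$ give
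$$\mathbb E\|\nabla f_\gamma(x;\xi)\|\le\sigma+2B/\gamma\le3B/\gamma.$$
So we may take $B\delta=9B^2/(\gamma K^2R^2)$.

*The smoothed problem.* Its losses are convex and $(1/\gamma)$-smooth. We have $F^*\le F_\gamma$ and $F_\gamma(0)\le F^*+B^2/(2\gamma)$. Hence Lemma 4.2 gives
$$\Phi_\gamma(0)-\min_X\Phi_\gamma\le \frac{B^2}{2\gamma}+\frac{\gamma\sigma^2}2\le \frac{B^2}\gamma.$$
Proposition 4.1 thus applies with $L=1/\gamma$. Since $\min_X\Phi_\gamma\le\Phi_\gamma(x^*)\le F^*$, its output satisfies $F_\gamma(y)-F^*\le\Delta(y)+\gamma\sigma^2/2$.

*Returning to $F$.* Lemma 4.3 needs $P\le2\log_2E+2\le KR/2$ samples, which one machine processes in the remaining rounds. The final errors in the parallel and serial cases are of order
$$
\frac{B^2}{\gamma KR^2}+\frac{\sigma B}{\sqrt{MKR}}+\gamma\sigma^2\qquad\text{and}\qquad\frac{B^2}{\gamma K^2R^2}+\frac{\sigma B}{\sqrt{KR}}+\gamma\sigma^2.
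$$
Choose $\gamma=\min\{\bar E^2/H,\ B/(\sigma\sqrt KR)\}$ in the first and $\gamma=\min\{\bar E^2/H,\ B/(\sigma KR)\}$ in the second. This proves (9) and (10).

*Choosing the method.* Use the first of the following cases that applies.

1. If $\sigma B/\sqrt{MKR}\ge HB^2$, output $0$.
2. If $HB^2/(KR^2)\le\sigma B/(\sqrt KR)$, use (8).
3. If $HB^2/(\bar E^2KR^2)\le\sigma B/\sqrt{KR}$, use (9).
4. Otherwise, use (10).

In each case, every term of the guarantee is one of the four terms of $\varepsilon(\bar E)$. ∎

## 5 Special Cases

Upper bounds that use reuse are stated under the conditions of Theorem 2.1(b).

**Two gradients per sample.** For $E=2$, the access used by SVRG, the min-max error is, up to universal constants,
$$
\frac{HB^2}{K^2R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},HB^2\Big\}+\min\Big\{\frac{\sigma B}{\sqrt{KR}},\frac{HB^2}{KR^2}\Big\}.
$$
Compared with (2), exactly one expression improves, by a factor of $K$.

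**One gradient per sample.** Let $E=1$ and $\sigma\le HB/(\sqrt KR^{3/2})$. Theorem 2.1(a) and the serial method show that the min-max error has order
$$\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{KR}}$$
for all $M,K,R$. In this range, the lower bound of [1] persists for smooth convex losses, and additional machines do not help.

**Reuse at equal cost.** Let $H=B=1$, $M=R=t^3$ and $\sigma=R^{-2}$ for a large integer $t$. Allow $t^3$ gradients per machine per round. With $(K,E)=(t^3,1)$, every algorithm has error $\gtrsim R^{-3}$ on Instance I, whose losses share a minimizer. With $(K,E)=(t^2,t)$, (9) gives error $\lesssim R^{-10/3}\log^2R$. Reuse is therefore polynomially stronger than fresh gradients, even under interpolation. This separation relies on the variance bound, so it does not close the gap left in [8], where none is assumed.

**Counting only gradients.** An algorithm with $T\ge2$ queries per machine per round, allocated freely among samples, is covered by $K=E=T$. If $\sigma\ge HB/(\sqrt TR)$, its error is
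$$\gtrsim \frac{HB^2}{TR^2}+\min\Big\{\frac{\sigma B}{\sqrt{MTR}},HB^2\Big\}.$$
This is attained with $K=\lfloor T/2\rfloor$ and $E=2$.

## 6 Conclusions and Future Work

The rate (3) describes what local epochs can achieve for smooth convex losses. Three cases remain outside our characterization:

- $E=1$ at high noise;
- very few rounds, where the conditions of Theorem 2.1(b) fail;
- low noise when only the total number of gradients is limited and samples may be reused unevenly.

We also do not know whether the logarithm in $\bar E$ can be removed.

# Appendix

## A Missing Proofs for Section 3

### A.1 Proof of Lemma 3.1

The function $\varphi$ is a maximum of convex $G$-Lipschitz functions. Taking $\alpha=0$ gives $\varphi\ge0$, with equality at $x^*$.

Write $\varphi=\Psi(A^{-\top}\ell)$, where
$$\Psi(t)=\max_{s\in A\mathcal S}\{\langle s,t\rangle-\tfrac12\|s\|^2\}.$$
The function $\Psi$ is $1$-smooth, and its gradient is the maximizer. Hence $\nabla\varphi(x)=\sum_i\alpha_i\nabla\ell_i(x)$ for the optimal $\alpha$ at $x$, and
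$$
D_\varphi(x',x)\le\sum_i\alpha_iD_{\ell_i}(x',x)+\frac{\Gamma^2}2\|x'-x\|^2\le\frac{\Gamma^2+1/2}2\|x'-x\|^2.
$$

The function $\psi$ is convex, $2G$-Lipschitz and $2$-smooth. The map $(s,t)\mapsto s+G^2h((t-s)/G^2)$ is convex and nondecreasing in both arguments, so $f$ is convex. With $\theta=h'((\psi(x)-\varphi(x))/G^2)\in[0,1]$,
$$
\nabla f(x)=(1-\theta)\nabla\varphi(x)+\theta\nabla\psi(x).\tag{11}
$$
Thus $f$ is $2G$-Lipschitz. Since $\psi-\varphi$ is $3G$-Lipschitz,
$$D_f(x',x)\le(1-\theta)D_\varphi(x',x)+\theta D_\psi(x',x)+\tfrac92\|x'-x\|^2.$$
Smoothness follows from (F1).

Clearly $f\ge\varphi$, and $\psi(x^*)\le0$ gives $f(x^*)=0$. Finally,
$$\varphi(x)\le G(\|x\|+b),\qquad \psi(x)\ge2G\|x\|-G^2-2Gb.$$
For $\|x\|\ge\rho$, these imply $\psi-\varphi\ge G^2$. Therefore $f=\psi-G^2/2\ge4Gb\ge b$ there. ∎

### A.2 Proof of Lemma 3.2

**Instance I.** Each piece is $(\sqrt n+\frac12)$-Lipschitz. The $w_{j,p}$ are orthogonal and have norm at most $\sqrt n$. So $\ell$ has Lipschitz constant at most $\sqrt n+\sqrt E/2\le G$. Take $\Gamma=G$, which gives $\Gamma^2+11\le139KE$.

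The point $x^*=8EN\sum_ju_j$ has norm $b$. By (4) and (5),
$$\ell_{j,p}(x^*)\le(4EN-2)-8EN+4EN<0.$$
Lemma 3.1 therefore applies. If block $N$ is quiet at $x$, then
$$F(x)\ge\mathbb E\ell_{N,E}(x)-\tfrac12\ge2EN-\tfrac34\ge EN=b/(8\sqrt N).$$

We next bound the variance. It is zero for $\|x\|>\rho$, so let $\|x\|\le\rho$. Put $\bar\ell=\mathbb E\ell(x)$. By (4),
$$\mathbb E\|\ell(x)-\bar\ell\|^2\le E\rho^2/k.$$
Since $A=I$, the optimal $\alpha$ is the projection of $\ell(x)$ onto $\mathcal S$. It has the form $\alpha_i=(\ell_i-\vartheta)_+$, and $\alpha_i\le1$ forces $\vartheta\ge\max_i\ell_i-1$. Consequently,
$$
\ell_i\le\max_{i'}\ell_{i'}-1\quad\Longrightarrow\quad\alpha_i=0.\tag{12}
$$

Let $\bar\alpha$ and $\bar\theta$ be the values of $\alpha$ and $\theta$ obtained by replacing $\ell(x)$ with $\bar\ell$. They are deterministic and satisfy
$$\|\alpha-\bar\alpha\|\le\|\ell(x)-\bar\ell\|,\qquad|\theta-\bar\theta|\le\|\ell(x)-\bar\ell\|/G^2.$$
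As $\bar\ell_{j,p}=\bar\ell_{j,1}-2(p-1)$, (12) gives $\bar\alpha_{j,p}=0$ for $p\ge2$. By (11),
$$
\begin{aligned}
\nabla f={}&\bar\theta\nabla\psi+(1-\bar\theta)\sum_j\bar\alpha_{j,1}\nabla\omega_j-(1-\bar\theta)\sum_j\bar\alpha_{j,1}w_{j,1}\\
&+(1-\bar\theta)\sum_i(\alpha_i-\bar\alpha_i)\nabla\ell_i+(\theta-\bar\theta)(\nabla\psi-\nabla\varphi).
\end{aligned}
$$
The first two terms are deterministic. The third has norm at most $\sqrt{n/E}=\sqrt{32K}$. The last two have total norm at most $(G+3/G)\|\ell(x)-\bar\ell\|$. The standard deviation is therefore at most
$$\sqrt{32K}+(G+3/G)\rho\sqrt{E/k}.$$
Neither $G$ nor $\rho$ depends on $k$, so this is at most $6\sqrt K$ for large $k$.

**Instances II and III.** By (4), $\|u_l-v_l\|^2=n-1$. Each piece thus has Lipschitz constant at most $\sqrt{Nn}+\frac12\le G$.

With $\ell_0=0$, we have $(A^{-\top}\ell)_j=\ell_j-\ell_{j-1}$. For $j\ge2$,
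$$
\ell_j(x)-\ell_{j-1}(x)=-1+\langle u_{j-1},x\rangle-\omega_{j-1}(x)-\langle v_j,x\rangle+\omega_j(x).\tag{13}
$$
Orthogonality of the blocks shows that $A^{-\top}\ell$ has Lipschitz constant at most $2+\sqrt n\le4\sqrt K$. Take $\Gamma=4\sqrt K$, so that $\Gamma^2+11\le27K$.

At $x^*=8N\sum_ju_j$, we have $\ell_j(x^*)\le3N-8N+4N<0$. Lemma 3.1 applies and bounds the gradient norm by $2G=6\sqrt{KN}$. Instance III has no noise. If block $N$ is quiet at $x$, putting all weight on the last piece gives
$$F(x)\ge\mathbb E\ell_N(x)-N/2\ge2N-\tfrac14-N/2\ge N=b/(8\sqrt N).$$

In all three instances, the case $\|x\|\ge\rho$ is covered by Lemma 3.1. ∎

### A.3 Proof of Lemma 3.3

We define a run with truncated replies and show that it agrees with the true run with probability at least $\frac12$.

**Step 1: the truncated run.** Suppose that, in round $r$, a machine makes its $p$-th query of that round to a sample, at the point $x$. It then *inspects* the following entries of that sample's permutations $\pi_{r,a}$, for all $a\in[k]$:

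- in Instance I, the first $E+p-1$ entries;
- in Instances II and III, the first entry.

It also inspects the hidden vectors to which these entries point.

If $\|x\|>\rho$, the reply is computed from $\psi-G^2/2$. Otherwise it is computed from (7) with two changes. We keep only the pieces up to $(r,p)$ in Instance I, or up to $r$ in the other instances. We also compute $\omega_r$ using only the hidden vectors that this machine has inspected in this round.

Replies in round $r$ depend only on blocks $1,\dots,r$ and their permutations. Each query is therefore a function of the machine's *view*, which consists of:

- the seed;
- all hidden vectors and permutations of blocks before $r$;
- what this machine has inspected so far in round $r$.

The view is obtained by adaptively inspecting independent objects. Conditionally on it, the remaining hidden vectors are independent and uniform in their slots. Independently of them, the remaining entries of each permutation are a uniform ordering of the unused values.

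**Step 2: two likely events.** Fix a query with $\|x\|\le\rho$ and condition on the view just before it.

*Event (i): every hidden vector outside the view is quiet at $x$.* Markov's inequality, summed over the disjoint slots, bounds its failure probability by $\rho^2/(W\eta^2)$.

For Instance I, condition also on all hidden vectors. The vectors $w_{r,p'}$ with $p'\ge p$ use only uninspected entries. Each such entry is uniform over at least $n-2E\ge n/2$ unused values, independently across $a$. Hence the variables $\langle w_{r,p'},x\rangle$, $p'\ge p$, have a common mean $\mu$ and variances at most $2\rho^2/k$.

*Event (ii): all these variables are within $\frac14$ of $\mu$.* Chebyshev's inequality bounds its failure probability by $32E\rho^2/k$.

The output of the truncated run is independent of block $N$. So the probability that $\|\hat x\|\le\rho$ and block $N$ is not quiet is at most $\rho^2/(W\eta^2)$.

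There are at most $MKER$ queries. Choose $k$, and then $W$, so that the sum of all these failure probabilities is at most $\frac12$. The choice does not depend on the algorithm.

**Step 3: on these events, each truncated reply is correct.** For $\|x\|>\rho$, this follows from Lemma 3.1. Otherwise, (i) shows that the truncated penalty has the same value and gradient at $x$ as $\omega_r$. It remains to show that the omitted pieces have zero weight in $\varphi(x)$.

*Instance I.* For each $a$, the machine has inspected at most $2EK$ vectors $e_{r,a,i}$. By (i), $y_r(x)$ has at most $2EKk$ nonzero entries. Cauchy–Schwarz and (5) give
$$
\mu\le\sqrt{\frac nk}\Big(k\eta+\frac2n\|y_r(x)\|_1\Big)\le\frac14+2\sqrt{\frac{2EK}n}\,\|y_r(x)\|\le\omega_r(x)+\frac12.
$$
By (ii), $\ell_{r,p}(x)\ge c_{r,p}-\frac34$. For $j>r$ and every $p'$, (6) gives
$$\ell_{j,p'}(x)\le c_{r,p}-2+\tfrac14\le\ell_{r,p}(x)-1.$$
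For $p'>p$, (ii) gives $\ell_{r,p'}(x)\le\ell_{r,p}(x)-2+\frac12$. By (12), all omitted pieces have zero weight.

*Instances II and III.* In Instance II, $y_r(x)$ has at most $Kk$ nonzero entries, so
$$
\langle u_r,x\rangle\le\tfrac14+\sqrt{K/n}\,\|y_r(x)\|\le\omega_r(x)+\tfrac12.
$$
In Instance III, nothing in block $r$ has been inspected before the machine's only query. The inequality $\langle u_r,x\rangle\le\omega_r(x)+\frac12$ then follows from (6).

Now (6) and (13) give $\ell_j(x)<\ell_{j-1}(x)$ for every $j>r$. Moving weight from such a piece to piece $r$ strictly increases $\langle\alpha,\ell(x)\rangle$ and increases no tail sum of $\alpha$. The omitted pieces therefore have zero weight.

By induction over the queries, the true and truncated runs coincide on an event of probability at least $\frac12$. On this event the output has the stated property. ∎

## B Missing Proofs for Section 4

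### B.1 Proof of Lemma 4.1

Put $d_t=z_{t+1}-z_t$ and $a_t=\|z_t-u\|^2$. We have
$$x_{t+1}-x_t=\tau d_t=(1-\tau)(y-x_t)+\tau(u-x_t)+\tau(z_{t+1}-u).$$
Smoothness and convexity give
$$
\frac{\Delta(x_{t+1})}\tau\le\frac{1-\tau}\tau\big(\Delta(y)-D_F(y,x_t)\big)+\langle\nabla F(x_t),z_{t+1}-u\rangle+\frac{L\tau}2\|d_t\|^2.
$$
Applying (F2) to the update gives
$$
\langle g_t,z_{t+1}-u\rangle\le\frac\beta2\big(a_1+ma_t-(m+1)a_{t+1}\big)-\frac\beta2\|z_{t+1}-z\|^2-\frac{\beta m}2\|d_t\|^2.
$$
The terms $\langle\zeta,z-u\rangle$ and $\langle r_t,z_t-u\rangle$ have mean zero. By Young's inequality,
$$
\begin{aligned}
\mathbb E\langle\nabla F(x_t)-g_t,z_{t+1}-u\rangle\le{}&\frac{\nu^2}{2\beta}+\frac\beta2\mathbb E\|z_{t+1}-z\|^2\\
&+\frac{\mathbb E\|r_t\|^2}{\beta m}+\frac{\beta m}4\mathbb E\|d_t\|^2+2B\delta.
\end{aligned}
$$
Add the three inequalities. In both parts of the lemma, $\beta m\ge4L\tau$, so the total coefficient of $\|d_t\|^2$ is nonpositive.

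Let $q=1+1/m$. Then $\lambda_t=q^{t-1}/(m(q^m-1))$, and telescoping gives
$$
\sum_t\lambda_t\big(a_1+ma_t-(m+1)a_{t+1}\big)=\chi(a_1-a_{m+1}),\qquad\chi=\frac{q^m}{q^m-1}\le2.
$$
Write $V=\sum_t\lambda_t\mathbb E\Delta(x_{t+1})$. Convexity gives $\mathbb E\Delta(y^+)\le V$, and we have shown that
$$
\begin{aligned}
\frac V\tau\le{}&\frac{1-\tau}\tau\mathbb E\Delta(y)+\frac{\chi\beta}2\mathbb E(a_1-a_{m+1})+\frac{\nu^2}{2\beta}+2B\delta\\
&+\sum_t\lambda_t\,\mathbb E\Big[\frac{\|r_t\|^2}{\beta m}-\frac{1-\tau}\tau D_F(y,x_t)\Big].
\end{aligned}\tag{14}
$$

(a) By (F1), $\mathbb E\|r_t\|^2\le2L\,\mathbb ED_F(y,x_t)$. Since $2L/(\beta m)\le1/(2\tau)\le(1-\tau)/\tau$, the last sum in (14) is nonpositive.

(b) On $X$, we have $D_F(x,u)\le\Delta(x)$. Adding and subtracting $\nabla f(u;\xi)$ and using (F1) gives
$$\mathbb E\|r_t\|^2\le4L\,\mathbb E[\Delta(x_t)+\Delta(y)].$$
Since $x_1=0$, $\lambda_1\le1/m$ and $q\le2$,
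$$\sum_t\lambda_t\mathbb E\Delta(x_t)\le LB^2/m+2V.$$
Using $4L/(\beta m)\le\frac14$ in (14), we obtain
$$
V\le\beta B^2+\frac{\nu^2}{2\beta}+2B\delta+\frac{4L}{\beta m}\mathbb E\Delta(y)+\frac{LB^2}{4m}+\frac V2.
$$
Rearrange and use $L/m\le\beta/16$. ∎

### B.2 Proof of Proposition 4.1

**Accelerated phase.** Start from $y^0\in X$ and $z^0=0$. For $s=0,\dots,S-1$, let
$$(y^{s+1},z^{s+1})=\text{Stage}(y^s,z^s,\tau_s,\beta\tau_s,m),\qquad \tau_s=\frac2{s+4},\qquad\beta=\frac{4L}m+\frac{\nu S^{3/2}}B.$$
Divide the inequality of Lemma 4.1(a) by $\tau_s$ and sum. For $s\ge1$, we have $(1-\tau_s)/\tau_s^2\le1/\tau_{s-1}^2$. Hence
$$
\frac{(S+3)^2}4\mathbb E\Delta(y^S)\le2\mathbb E\Delta(y^0)+\beta B^2+\frac{\nu^2S(S+3)^2}{8\beta}+B\delta S(S+3).
$$
It follows that
$$
\mathbb E\Delta(y^S)\le\frac{8\,\mathbb E\Delta(y^0)}{S^2}+\frac{16LB^2}{mS^2}+\frac{5\nu B}{\sqrt S}+4B\delta.\tag{15}
$$
Taking $y^0=0$, $m=1$ and $\nu=\sigma$ proves the serial claim.

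**Warm start for the parallel method.** Let
$$\bar\beta=\frac{16L}K+\frac{\nu+\delta}B,\qquad\kappa_j=K^{2^{-j}},\qquad \tilde y^0=0.$$
For $j=1,\dots,J$, let $\tilde y^j$ be the point $y^+$ returned by $\text{Stage}(\tilde y^{j-1},0,1,\bar\beta\kappa_j,K)$.

We claim that $\mathbb E\Delta(\tilde y^j)\le16\bar\beta B^2\kappa_j$. This holds for $j=0$ because $\Delta(0)\le LB^2$. Since $\kappa_{j-1}=\kappa_j^2$, Lemma 4.1(b) gives the induction step:
$$
\mathbb E\Delta(\tilde y^j)\le(3+1+4)\bar\beta B^2\kappa_j+\frac{16\bar\beta B^2\kappa_j^2}{2\kappa_j}=16\bar\beta B^2\kappa_j.
$$
As $\kappa_J\le2$, we get $\mathbb E\Delta(\tilde y^J)\le32\bar\beta B^2$. Apply (15) with $y^0=\tilde y^J$, $m=K$ and $\nu=\sigma/\sqrt{MK}$. ∎

### B.3 Proof of Lemma 4.2

Let $\phi_\xi(q)=f(q;\xi)+\|q-x\|^2/(2\gamma)$ and $p=p(x)$. Then $\mathbb E\phi_\xi(p)=F_\gamma(x)$. Optimality of $p$ gives
$$\nabla\phi_\xi(p)=\nabla f(p;\xi)-\nabla F(p),$$
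whose second moment is at most $\sigma^2$. The function $\phi_\xi$ is $(1/\gamma)$-strongly convex. By (F2),
$$
0\le\phi_\xi(p)-f_\gamma(x;\xi)\le\frac\gamma2\|\nabla\phi_\xi(p)\|^2,\qquad\|p_\xi(x)-p\|\le\gamma\|\nabla\phi_\xi(p)\|.
$$
Taking expectations proves both inequalities. The variance bound follows from $\nabla f_\gamma(x;\xi)=(x-p_\xi(x))/\gamma$. ∎

### B.4 Proof of Lemma 4.3

Let $p_i$ be the proximal point of $F$ at $y_i$ with parameter $\gamma_i$. The triangle inequality gives
$$\|y_{i+1}-p_i\|\le\tfrac32\|q_i-p_i\|+\tfrac12\|y_i-p_i\|.$$
Therefore
$$
\begin{aligned}
F_{\gamma_{i+1}}(y_{i+1})&\le F(p_i)+\frac{\|y_{i+1}-p_i\|^2}{\gamma_i}\\
&\le F(p_i)+\frac{\|y_i-p_i\|^2}{2\gamma_i}+\frac{9\|q_i-p_i\|^2}{2\gamma_i}.
\end{aligned}
$$
The first two terms add up to $F_{\gamma_i}(y_i)$. By Lemma 4.2, the third has mean at most $\frac92\gamma_i\sigma^2$. Summing over $i$,
$$\mathbb EF_{\gamma_P}(y_P)\le\mathbb EF_\gamma(y_0)+9\gamma\sigma^2.$$
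Finally, convexity, (F1) and $\gamma_PH\le\frac12$ give, for every $y$,
$$
F_{\gamma_P}(y)-F^*\ge F(y)-F^*-\frac{\gamma_P}2\|\nabla F(y)\|^2\ge\frac{F(y)-F^*}2.
$$
Combining the last two displays proves the lemma. ∎

## C Basic Facts

**(F1)** If $g$ is convex and $L$-smooth, then $\|\nabla g(x)-\nabla g(y)\|^2\le2LD_g(x,y)$. A differentiable convex function with $D_g(x,y)\le\frac L2\|x-y\|^2$ for all $x,y$ is $L$-smooth.

**(F2)** If $p$ minimizes a $\mu$-strongly convex function $g$ over a convex set, then $g(x)\ge g(p)+\frac\mu2\|x-p\|^2$ on that set. In the unconstrained differentiable case,
$$\|x-p\|\le\|\nabla g(x)\|/\mu,\qquad g(x)-g(p)\le\|\nabla g(x)\|^2/(2\mu).$$

**(F3)** The Moreau envelope of a convex function with parameter $\gamma$ is convex and $(1/\gamma)$-smooth. It has the same minimizers and minimum value, and its gradient at $x$ is $(x-p)/\gamma$, where $p$ is the proximal point. For a closed convex set $C$, the envelope of $\operatorname{dist}(\cdot,C)$ with parameter $1$ is $h(\operatorname{dist}(\cdot,C))$.

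**(F4)** Let $g$ be smooth and strongly convex, with condition number at most $\kappa$ and minimizer $p$. Started at $x$, Nesterov's method [16, Section 2.2] uses $T$ gradients to produce $p_T$ with
$$\|p_T-p\|^2\le(\kappa+1)e^{-T/\sqrt\kappa}\|x-p\|^2.$$
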